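# The Trade-off between Speed and Error Accumulation under Pointwise Bounds on the Hessian Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

With an inexact oracle of accuracy $\delta$, a first-order method with rate $N^{-p}$ on smooth convex problems must accumulate an error of order $N^{p-1}\delta$. We determine how this law depends on the spectrum of the Hessian. The objective is convex and $C^2$ on a Euclidean space of arbitrary dimension. The $j$-th largest eigenvalue of its Hessian is at most a known number $L_j$ at every point, while the eigenvectors may vary freely. A solution lies within a known distance $R$ of the starting point. The oracle returns global affine minorants with error $\delta\le L_1R^2/8$ at the query point, and only oracle calls are counted.

For $L_j=Lj^{-a}$ and $0\le q\le1$, we prove that the error $O(LR^2/N^p+N^q\delta)$ is attainable if and only if $p\le\max\{1+q,\ 2q+a(1-q),\ a\}$. The classical trade-off can therefore be beaten by a power of $N$ exactly when $a>1$. The rate of the fast gradient method is compatible with the absence of error accumulation exactly when $a\ge2$.

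For an arbitrary sequence $L_j$ and every target accuracy $\epsilon>\delta$, we find the oracle complexity up to logarithmic factors. For power laws with $a\ne1,2$, we find it up to a constant depending on $a$. The upper bounds come from a deterministic method that lies between the fast gradient method and a center of gravity method. The lower bounds hold for randomized methods.

## 1 Introduction

Let $E$ be a finite-dimensional Euclidean space, $Q\subseteq E$ a closed convex set and $f:E\to\mathbb R$ a convex function. We study the problem

$$f^*=\min_{x\in Q}f(x).\tag{1.1}$$

We are given $x_0\in Q$ and $R>0$ such that some solution $x^*$ satisfies $\|x^*-x_0\|\le R$. The dimension of $E$ enters none of our upper bounds.

### 1.1 Spectral classes and inexact oracle

Write $\mu_j(H)$ for the $j$-th largest eigenvalue of a symmetric matrix $H$.

**Definition 1** Let $\mathbf L=(L_1,L_2,\dots)$ be nonincreasing and nonnegative, with $L_1>0$. The class $F_{\mathbf L}$ consists of the convex $C^2$ functions on $E$ with $\mu_j(\nabla^2f(x))\le L_j$ for all $x\in E$ and $j\le\dim E$.

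A constant sequence gives the usual Lipschitz condition on the gradient. We assume neither a common matrix bound on the Hessians nor a modulus of continuity for them.

**Definition 2** A *$\delta$-oracle* for $f$ returns, at any $y\in Q$, an affine function $l_y$ such that

$$l_y\le f\ \text{ on }E,\qquad f(y)\le l_y(y)+\delta .$$

We call $l_y(y)$ the *reported value*. Throughout the paper, $0\le\delta\le L_1R^2/8$.

Up to factors of two, this is the $(\delta,L)$-oracle of Devolder, Glineur and Nesterov [1], with its inequalities imposed on all of $E$. That oracle requires $0\le f(x)-l_y(x)\le\frac L2\|x-y\|^2+\delta$, so it is a $\delta$-oracle. Conversely, if $f\in F_{\mathbf L}$, the function $r=f-l_y\ge0$ satisfies $r(x)+r(2y-x)\le2r(y)+L_1\|x-y\|^2$. Hence

$$f(x)\le l_y(x)+L_1\|x-y\|^2+2\delta\quad\text{for all }x\in E.\tag{1.2}$$

Several of the situations that motivated [1, 2] fit these definitions.

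- **Shifted points.** The exact tangent plane at a point $\hat y$ near $y$ is a valid answer at $y$, with $\delta=\frac{L_1}2\|y-\hat y\|^2$.
- **Max-type functions.** Let $f(x)=\max_{u\in\mathbb R^d}\Psi(x,u)$, where $\Psi\in C^2$ has bounded second derivatives, is convex in $x$ and is uniformly strongly concave in $u$. If $u_y$ solves the inner problem within $\delta$, the tangent plane of $\Psi(\cdot,u_y)$ at $y$ is a valid answer. Here $\nabla^2f=\Psi_{xx}+\Psi_{xu}(-\Psi_{uu})^{-1}\Psi_{ux}$. The last term may be very large and its range moves with $x$, but we can take $L_j=\sup\|\Psi_{xx}\|$ for $j>d$.
- **Smoothing.** If $\Psi(x,u)=G(u)+\langle Au,x\rangle$ with $-\nabla^2G\succeq\mu I$, we can take $L_j=\mu_j(AA^T)/\mu$. Singular values of order $1/j$, as for a discretized integration operator, give $L_j$ of order $j^{-2}$.

### 1.2 Known results for exact and inexact oracles

With a $(\delta,L)$-oracle, $N$ steps of the Gradient Method (GM) give the error $O(LR^2/N)+\delta$. The Fast Gradient Method (FGM) gives $O(LR^2/N^2+N\delta)$. It is proved in [1] that any guarantee $O(LR^2/N^p+N^q\delta)$ must have

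$$q\ge p-1.\tag{1.3}$$

The Intermediate Gradient Method (IGM) of [2] attains equality for every $p\in[1,2]$. It reaches an accuracy $\epsilon>\delta$ in $O(1+\sqrt\kappa+\kappa/\theta)$ calls, where $\kappa=LR^2/(\epsilon-\delta)$ and $\theta=\epsilon/\delta$. The authors of [2] describe their ideal as a method with the speed of the FGM and the robustness of the GM, and set it aside because of (1.3).

These results use only the largest eigenvalue. With exact gradients, further structure is known to help.

- On quadratic functions, conjugate gradients pay only an additive cost for a few large eigenvalues [3].
- Liu, Zhao, Xu, Yue and Fang [4] obtain nearly optimal bounds for quadratics under Schatten norm conditions. Their extension to other functions assumes a Lipschitz Hessian.
- Lin and Zhang [5] obtain an accelerated rate for convex functions with finitely many unknown smooth pieces and quadratic growth. The cost is proportional to the number of pieces.

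Cutting-plane methods tolerate oracle errors, but their usual bounds involve a dimension. Obozov and Gasnikov [6] determine the joint dependence of the exact smooth complexity on dimension and accuracy, and also analyze inexact cuts. Gladin [7] adapts the working dimension to low-dimensional structure in the gradients. None of these works determines the optimal accumulation of errors on $F_{\mathbf L}$.

### 1.3 What can be achieved?

A method knows $Q$, $x_0$, $R$ and $\mathbf L$. Its queries and its output belong to $Q$. Computation between oracle calls is not counted.

Let $L_j=Lj^{-a}$. Call a pair $(p,q)$ *attainable* if there is a constant $C$ such that, for all sufficiently large $N$, some method with $N$ calls guarantees

$$f(\hat x)-f^*\le C\Big(\frac{LR^2}{N^p}+N^q\delta\Big)$$

for every problem (1.1) with $f\in F_{\mathbf L}$, every admissible $\delta$ and every $\delta$-oracle.

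**Theorem 1** Let $L_j=Lj^{-a}$ with $a\ge0$, and let $p>0$ and $0\le q\le1$. The pair $(p,q)$ is attainable if and only if

$$p\le\max\{1+q,\ \ 2q+a(1-q),\ \ a\}.\tag{1.4}$$

These pairs are attained by deterministic methods that do not know $\delta$. No other pair is attained even by randomized methods that know $\delta$ and succeed with probability $1/2$. Moreover, there is a constant $C_a$ such that $N\ge C_a$ calls suffice, without knowledge of $\delta$, for

$$f(\hat x)-f^*\le C_a\frac{LR^2}{N^a}+\delta.\tag{1.5}$$

For $a=2$, (1.5) is the ideal described in [2]: the rate of the FGM with exactly the error term of the GM. For every $a<2$, the rate $N^{-2}$ still forces linear accumulation.

Theorem 1 rests on a formula valid for every spectrum. For $\epsilon>\delta$, let $N^*$ be the least number of calls with which randomized methods can guarantee $f(\hat x)-f^*\le\epsilon$ with probability at least $1/2$. The guarantee must hold in all dimensions, for all sets $Q$, all $f\in F_{\mathbf L}$ and all $\delta$-oracles. Put

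$$\eta=\epsilon-\delta,\qquad\theta=\frac\epsilon\delta\in(1,\infty],\qquad\kappa_j=\frac{L_jR^2}{\eta},\qquad\mathcal N=\min_{j\ge1}\ j\Big(1+\sqrt{\kappa_j}+\frac{\kappa_j}\theta\Big).$$

**Theorem 2** There are absolute constants $c,C>0$ such that, for every $\mathbf L$, every $\delta\in[0,L_1R^2/8]$ and every $\epsilon>\delta$,

$$\frac{c\,\mathcal N}{\ln(2+\kappa_1)}\le N^*+1\le C\,\mathcal N\ln^2(2+\kappa_1).$$

If $L_j=Lj^{-a}$, then $N^*\le C_a\mathcal N$ for all $a\ge0$, and $N^*+1\ge c_a\mathcal N$ for $a\ne1,2$, with positive constants depending only on $a$. The upper bounds are attained by a deterministic method. The lower bounds hold when $Q$ is a ball of sufficiently high dimension.

The term $j=1$ of $\mathcal N$ is the complexity of the IGM. The other terms correspond to methods that perform one momentum step per block of about $j$ cutting-plane steps.

### 1.4 Paper structure

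Section 2 describes the method and proves its convergence bound. Section 3 relates it to earlier schemes. Section 4 tunes it for a target accuracy, which gives the upper bounds of Theorem 2. The lower bounds are proved in Section 5. Section 6 derives Theorem 1 and compares the rates with those of the IGM.

## 2 The Intermediate Cutting-Plane Method (ICM)

For $\lambda>0$, define

$$\Lambda_t=\Lambda_t(\lambda)=\sum_{j=1}^t\ln\Big(1+\frac{L_j}\lambda\Big),\qquad m(\lambda)=\min\Big\{m\ge1:\ 1+\Lambda_m\le\frac m{100}\Big\}.$$

We only use values of $\lambda$ with $m(\lambda)<\infty$. The function $m(\cdot)$ is nonincreasing. Since $\Lambda_t$ is nondecreasing in $t$ and $(1+\Lambda_t)/t$ is nonincreasing,

$$1+\Lambda_t\le\tfrac1{100}\max\{t,m(\lambda)\}\quad\text{for all }t\ge0.\tag{2.1}$$

Given also $\beta>0$, let $\gamma_y$ be the Gaussian measure on $E$ with mean $y$ and covariance $(\beta\lambda)^{-1}I$. We use two classical facts.

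- **Grünbaum's inequality** [8, Lemma 5.12]. A half-space containing the mean of a log-concave probability density has probability at least $1/e$.
- **Prékopa's theorem** [9]. Marginals of log-concave functions are log-concave.

### 2.1 A volume estimate

The following lemma is the only place where the upper bounds use the eigenvalues beyond the first. It needs only a determinant at each point, so the eigenvectors play no role.

**Lemma 1** Let $f\in F_{\mathbf L}$, and let $M\le f$ be a maximum of $t+1$ affine functions. Then for every $y\in E$,

$$-\frac1\beta\ln\int e^{-\beta M}\,d\gamma_y\le f(y)+\frac{\Lambda_t}\beta .$$

*Proof.* Assume $y=0$. Put $\varphi=f+\frac\lambda2\|\cdot\|^2$ and $\psi=M+\frac\lambda2\|\cdot\|^2$. Let $S$ be the span of the differences of the slopes of $M$, let $d=\dim S\le t$, and let $P$ be the orthogonal projector onto $S$.

All slopes have the same component in $S^\perp$. So there are a function $\psi_S$ on $S$ and a point $o\in S^\perp$ such that $\psi(x)=\psi_S(Px)+\frac\lambda2\|x-Px-o\|^2$. Integrating over $S^\perp$ gives

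$$\int e^{-\beta M}d\gamma_0=\Big(\frac{\beta\lambda}{2\pi}\Big)^{d/2}\int_Se^{-\beta\psi_S}.\tag{2.2}$$

For $g\in S$, let $X(g)=(\nabla\varphi)^{-1}(g)$ and $Y(g)=PX(g)$. By strong convexity of $\varphi$,

$$\psi_S(Y(g))\le\varphi(X(g))\le\min\varphi+\frac{\|g\|^2}{2\lambda}\le f(0)+\frac{\|g\|^2}{2\lambda}.$$

The map $Y:S\to S$ is $C^1$, and its Jacobian is the compression of $(\nabla^2\varphi(X(g)))^{-1}$ to $S$. This matrix is positive definite, so $Y$ is injective. By Cauchy interlacing, its determinant is at least $\prod_{j\le d}(\lambda+L_j)^{-1}$. A change of variables now yields

$$\int_Se^{-\beta\psi_S}\ge e^{-\beta f(0)}\Big(\frac{2\pi\lambda}\beta\Big)^{d/2}\prod_{j\le d}\frac1{\lambda+L_j}.$$

Thus (2.2) is at least $e^{-\beta f(0)-\Lambda_d}$, and $\Lambda_d\le\Lambda_t$. □

### 2.2 The proximal step

The next procedure approximately minimizes $f+\frac\lambda2\|\cdot-c\|^2$ on $Q$. It receives an affine minorant $l$ of $f$ and returns a new one. Let $\sigma_Q(s)=\sup_{x\in Q}\langle s,x\rangle$.

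**Algorithm 1** $\mathrm{Step}(c,\lambda,\beta,l)$

Set $M_0=l$. For $t=0,1,\dots$:

1. Find a maximizer $s$ in
$$V_t=\max_{s\in E}\Big\{-\frac1\beta\ln\int e^{-\beta(M_t(x)+\langle s,x\rangle)}d\gamma_c(x)-\sigma_Q(s)\Big\}.\tag{2.3}$$
2. Let $\pi$ be the probability measure proportional to $e^{-\beta(M_t(x)+\langle s,x\rangle)}d\gamma_c(x)$. Call the oracle at its mean $w$.
3. If $l_w(w)>\int M_t\,d\pi+1/\beta$, set $M_{t+1}=\max\{M_t,l_w\}$ and continue.
4. Otherwise stop, and return $w$ together with
$$G=\lambda(c-w),\qquad v=V_t-\frac{\|G\|^2}{2\lambda}+\frac1\beta,\qquad n=\max\{t+1,m(\lambda)\},\qquad\rho=\frac n{100\beta},$$
$$l^+(x)=v-\rho+\langle G-s,x-w\rangle .$$

The vector $s$ serves only to keep the mean in $Q$. When $Q=E$, it is zero.

**Lemma 2** Let $f\in F_{\mathbf L}$ and $l\le f$ on $E$. Algorithm 1 is well defined, queries only points of $Q$, and terminates. It makes at most $n$ calls. Its output satisfies $l^+\le f$ on $E$, $l_w(w)\le v$, and

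$$f(x)\ge l^+(x)\ge v-\rho+\langle G,x-w\rangle\quad\text{for all }x\in Q,\tag{2.4}$$

$$n\le m(\lambda)+3\beta\Delta,\qquad\text{where }\ \Delta=v+\frac{\|G\|^2}{2\lambda}-\min_{x\in Q}\Big\{l(x)+\frac\lambda2\|x-c\|^2\Big\}.\tag{2.5}$$

*Proof.* **The query point.** The first term in (2.3) is smooth and concave in $s$, and its gradient is the mean of the corresponding measure $\pi$. Completing the square shows that this term equals

$$\langle s,c\rangle-\frac{\|s\|^2}{2\lambda}-\frac1\beta\ln\int e^{-\beta M_t}d\gamma_{c-s/\lambda}.$$

By Jensen's inequality, it is at most $-\|s\|^2/(2\lambda)+O(1+\|s\|)$. Since $\sigma_Q$ is closed and $\sigma_Q(s)\ge\langle s,x_0\rangle$, the maximum is attained. The optimality condition is $w\in\partial\sigma_Q(s)$, that is, $w\in Q$ and $\sigma_Q(s)=\langle s,w\rangle$.

**The minorant.** Fix any iteration $t$. Put $G=\lambda(c-w)$ and

$$\tilde M(x)=M_t(x)-\langle G-s,x-w\rangle,\qquad\Phi(y)=-\frac1\beta\ln\int e^{-\beta\tilde M}d\gamma_y .$$

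The identity

$$\frac\lambda2\|x-c\|^2=\frac\lambda2\|x-w\|^2-\langle G,x-w\rangle+\frac{\|G\|^2}{2\lambda}\tag{2.6}$$

shows that

$$V_t=\Phi(w)+\frac{\|G\|^2}{2\lambda},\qquad d\pi=e^{\beta(\Phi(w)-\tilde M)}d\gamma_w .$$

By Prékopa's theorem, $\Phi$ is convex. Also $\nabla\Phi(w)=\lambda(w-\int x\,d\pi)=0$, so $w$ minimizes $\Phi$. Subtracting an affine function from $f$ preserves its class. Lemma 1 therefore gives

$$\Phi(w)\le\Phi(y)\le f(y)-\langle G-s,y-w\rangle+\frac{\Lambda_t}\beta\quad\text{for all }y\in E.\tag{2.7}$$

At termination $v=\Phi(w)+1/\beta$, and $\rho\ge(1+\Lambda_t)/\beta$ by (2.1). Hence $l^+\le f$. Since $\langle s,x-w\rangle\le0$ on $Q$, we obtain (2.4).

The relative entropy of $\pi$ with respect to $\gamma_w$ is nonnegative, so

$$\Phi(w)\ge\int\tilde M\,d\pi=\int M_t\,d\pi.\tag{2.8}$$

Together with the stopping test, this gives $l_w(w)\le v$.

**The number of calls.** On the epigraph $\{(x,r):r\ge M_t(x)\}$, consider the log-concave measure $\beta e^{-\beta(r+\langle s,x\rangle)}d\gamma_c(x)\,dr$. Its total mass is the integral in (2.3), and its centroid is $(w,\int M_t\,d\pi+1/\beta)$.

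If the algorithm continues, this centroid lies in the half-space $\{r<l_w(x)\}$. The update of the model removes that half-space, so at most a fraction $1-1/e$ of the mass remains. Keeping the same $s$ in (2.3), we get

$$V_{t+1}\ge V_t-\frac1\beta\ln\Big(1-\frac1e\Big)\ge V_t+\frac1{3\beta}.$$

On the other hand, (2.6) and (2.7) give $V_t\le f(x_0)+\frac\lambda2\|x_0-c\|^2+\Lambda_t/\beta$. By (2.1), the algorithm must stop.

Finally, (2.8) at $t=0$ gives $V_0\ge\min_Q\{l+\frac\lambda2\|\cdot-c\|^2\}$. At termination, therefore, $\beta\Delta\ge1+\beta(V_t-V_0)\ge(t+1)/3$. This proves (2.5). □

### 2.3 General scheme

The method has three parameters: the proximal coefficient $\lambda$, a number of momentum steps $T\ge1$, and a switching level $b\in[1,T]$. Let $J\ge0$ be the least integer with $2^J\lambda\ge2L_1$. Define

$$\alpha_k=\min\Big\{1+\frac k4,\ b\Big\},\qquad\beta=\frac{m(\lambda)T}{\lambda R^2},\qquad\bar N=1+6\sum_{i=0}^Jm(2^i\lambda)+45\,m(\lambda)T .$$

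**Algorithm 2** Intermediate Cutting-Plane Method (ICM)

Call the oracle at $x_0$ and set $l=l_{x_0}$. After each run of Step, replace $l$ by $l^+$.

1. *Initial stage.* For $\lambda'=2^J\lambda,\dots,2\lambda,\lambda$, run $\mathrm{Step}\big(x_0,\lambda',\frac{m(\lambda')}{\lambda'R^2},l\big)$. Give the last output the index $0$, and set $z_0=w_0$.
2. *Main stage.* For $k=1,\dots,T$:
   - set $x_k=\frac1{\alpha_k}z_{k-1}+\big(1-\frac1{\alpha_k}\big)w_{k-1}$;
   - run $\mathrm{Step}(x_k,\lambda,\alpha_k^2\beta,l)$ and give its output the index $k$;
   - set $z_k=z_{k-1}-\alpha_kG_k/\lambda$.

Interrupt the computation if the number of calls reaches $\bar N$. Return the query point $\hat x$ with the smallest reported value.

The method does not use $\delta$.

**Theorem 3** Let $f\in F_{\mathbf L}$ have a $\delta$-oracle with $\delta\le L_1R^2/8$. The ICM makes at most $\bar N$ calls, and

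$$f(\hat x)-f^*\le\frac{24\lambda R^2}{bT}+(2b-1)\delta .$$

*Proof.* Consider the run without interruption. We have $f(\hat x)\le l_{\hat x}(\hat x)+\delta$, and every run of Step ends with a reported value at most $v$. It suffices to show that some run of Step finishes within the first $\bar N$ calls with

$$v\le f^*+\frac{24\lambda R^2}{bT}+2(b-1)\delta.\tag{2.9}$$

**Initial stage.** We show by induction that, until an output with $v\le f^*$ occurs, the input of the run with parameter $\lambda'$ satisfies

$$\min_{x\in Q}\Big\{l(x)+\frac{\lambda'}2\|x-x_0\|^2\Big\}\ge f^*-\lambda'R^2.\tag{2.10}$$

For the first run, this follows from (1.2), $\lambda'\ge2L_1$ and $2\delta\le\lambda'R^2$.

Assume (2.10). Inequality (2.4) and identity (2.6) at $x^*$ give

$$v+\frac{\|G\|^2}{2\lambda'}\le f^*+\frac{\lambda'}2R^2+\rho .$$

So $\Delta\le\frac32\lambda'R^2+\rho$, and (2.5) gives $n\le5.5\,m(\lambda')+0.03\,n$. Consequently,

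$$n\le6m(\lambda'),\qquad\rho\le0.06\,\lambda'R^2 .$$

If $v\le f^*$, then (2.9) holds and we are done. Otherwise, by (2.4),

$$\min_Q\Big\{l^++\frac{\lambda'}4\|\cdot-x_0\|^2\Big\}\ge v-\rho+\langle G,x_0-w\rangle-\frac{\|G\|^2}{\lambda'}=v-\rho\ge f^*-\frac{\lambda'}2R^2 .$$

This is (2.10) for the next run. Thus the initial stage uses at most $6\sum_im(2^i\lambda)$ calls.

**Main stage: the potential.** Dividing $f$ by $\lambda$, assume $\lambda=1$. Put $m=m(\lambda)$,

$$\bar\delta=(b-1)\delta,\qquad e_k=v_k-f^*-\bar\delta .$$

Let $K$ be the first index in $\{0,\dots,T\}$ with $e_K\le\bar\delta$, and let $K=T$ if there is none. If $K=0$, then (2.9) holds. So assume $K\ge1$, and note that $e_k>\bar\delta\ge0$ for $k<K$.

Apply (2.4) at $x^*$ and at $w_{k-1}$. Since $f(w_{k-1})\le v_{k-1}+\delta$, we obtain

$$e_k+\langle G_k,x^*-w_k\rangle\le\rho_k-\bar\delta\qquad(k\ge0),\tag{2.11}$$

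$$e_k+\langle G_k,w_{k-1}-w_k\rangle\le e_{k-1}+\delta+\rho_k\qquad(k\ge1).\tag{2.12}$$

Set $z_{-1}=x_0$. As $\alpha_0=1$, terms with the factor $\alpha_0-1$ are read as zero. The updates give $z_k=\alpha_kw_k-(\alpha_k-1)w_{k-1}$ and

$$\alpha_k\langle G_k,x^*-z_k\rangle=\tfrac12\|z_k-x^*\|^2-\tfrac12\|z_{k-1}-x^*\|^2+\tfrac12\alpha_k^2\|G_k\|^2 .$$

Add (2.11) and (2.12) with weights $\alpha_k$ and $\alpha_k(\alpha_k-1)$. The oracle error drops out because $(\alpha_k-1)\delta\le\bar\delta$:

$$\alpha_k^2\big(e_k+\tfrac12\|G_k\|^2\big)+\tfrac12\|z_k-x^*\|^2\le\alpha_k(\alpha_k-1)e_{k-1}+\tfrac12\|z_{k-1}-x^*\|^2+\alpha_k^2\rho_k .$$

Since $0\le\alpha_{k+1}-\alpha_k\le\frac14$, we have $\alpha_k^2-\alpha_{k+1}(\alpha_{k+1}-1)\ge\frac12\alpha_{k+1}$. Summation gives, for every $j\le K$,

$$\alpha_j^2e_j+\frac12\sum_{k<j}\alpha_{k+1}e_k+\frac12\sum_{k\le j}\alpha_k^2\|G_k\|^2\le S,\qquad S:=\frac{R^2}2+\sum_{k=0}^K\alpha_k^2\rho_k.\tag{2.13}$$

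Taking $j=K-1$ and using $\alpha_{K-1}^2\ge\frac12\alpha_K$, we get

$$\sum_{k<K}\alpha_{k+1}e_k\le2S,\qquad\sum_{k<K}\alpha_k^2\|G_k\|^2\le2S.\tag{2.14}$$

**Main stage: the number of calls.** By (2.4), the minimum in the definition of $\Delta_{k+1}$ is at least

$$v_k-\rho_k+\langle G_k,x_{k+1}-w_k\rangle-\tfrac12\|G_k\|^2 .$$

Moreover, $x_{k+1}-w_k=\frac{\alpha_k-1}{\alpha_{k+1}}(w_k-w_{k-1})$. Put $u_k=\alpha_{k+1}(\alpha_k-1)\le\alpha_{k+1}^2$. Then (2.12) yields

$$\begin{aligned}\alpha_{k+1}^2\Delta_{k+1}\le{}&\alpha_{k+1}^2\big(e_{k+1}-e_k+\tfrac12\|G_{k+1}\|^2\big)+\tfrac12\alpha_{k+1}^2\|G_k\|^2\\&+2\alpha_{k+1}^2\rho_k+u_k(e_{k-1}-e_k)+u_k\delta .\end{aligned}$$

We sum each of these five terms over $k=0,\dots,K-1$.

- The first sum is at most $\alpha_K^2e_K+\frac12\sum_{k\le K}\alpha_k^2\|G_k\|^2$, which is at most $S$ by (2.13).
- Since $\alpha_{k+1}^2\le2\alpha_k^2$, the second is at most $2S$ and the third is at most $4S$.
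- We have $u_0=0$ and $u_{k+1}-u_k\le\frac12\alpha_{k+1}$. Summation by parts and (2.14) bound the fourth by $S$.
- Since $u_k\delta\le\alpha_{k+1}\bar\delta\le\alpha_{k+1}e_k$, the fifth is at most $2S$.

Let $n'=\sum_{k=1}^Kn_k$. By (2.5), $n'\le mT+30\beta S$. The definition of $\rho_k$ and the bound $\rho_0\le0.06R^2$ give $\beta S\le mT+n'/100$. Hence

$$n'\le45\,mT,\qquad S\le\tfrac32R^2 .$$

So step $K$ finishes within the first $\bar N$ calls.

If $e_K\le\bar\delta$, then (2.9) holds. Otherwise $K=T$. Since $b\le T$, we have $\alpha_k\ge bk/(4T)$, so $\sum_{k=1}^T\alpha_k\ge bT/8$. By (2.14), some $e_k$ is at most $16S/(bT)\le24R^2/(bT)$, and (2.9) holds again. □

**Remark 1** Because a Gaussian factor splits off, the integrals in iteration $t$ of Algorithm 1 have dimension at most $t$. We treat them, and the maximization (2.3), as exact operations. Theorem 3 makes no claim about arithmetic cost.

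## 3 Link with existing methods

The main stage is an accelerated proximal point method in the sense of Güler [10]. Its coefficients grow linearly and then stay constant, which is the switching policy of [2]. Slowly growing coefficients in this form of the recursion were studied by Aujol and Dossal [11]. For $\lambda=200L_1$ we have $J=0$ and $m(\lambda)\le200$, and Theorem 3 returns the guarantee of the IGM up to constants.

At the other extreme, $T=b=1$, there is no momentum and the method is a restarted center of gravity scheme. Gaussian-weighted centroids have been used for chasing convex bodies [12]. Gibbs means have been used to approximate proximal points [13]. Here Lemma 1 replaces the dimension in the usual volume argument by $m(\lambda)$. Passing the minorant from each step to the next then lets us bound the total cost of the main stage without a logarithmic factor for the inner accuracy.

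## 4 Choice of the parameters for a target accuracy $\epsilon$

Given $\lambda$, put

$$X=\frac{48\lambda R^2}\eta,\qquad T=\Big\lceil\sqrt X+\frac{4X}\theta\Big\rceil,\qquad b=\min\Big\{T,\frac{\theta+3}4\Big\}.\tag{4.1}$$

Then $bT\ge X$ and $(2b-1)\delta\le\delta+\eta/2$. By Theorem 3, the ICM returns an $\epsilon$-solution. It remains to choose $\lambda$.

### 4.1 Arbitrary spectrum

Fix $j$ and take $\lambda=200\max\{L_j,\eta/R^2\}$. Then $\Lambda_t\le j\ln(1+\kappa_1)+t/200$, so $m(\lambda)=O(j\ln(2+\kappa_1))$. Also $J+1=O(\ln(2+\kappa_1))$ and $T=O(1+\sqrt{\kappa_j}+\kappa_j/\theta)$. Therefore

$$\bar N=O\Big(j\ln(2+\kappa_1)\Big[\ln(2+\kappa_1)+\sqrt{\kappa_j}+\frac{\kappa_j}\theta\Big]\Big).$$

Minimizing over $j$ proves the general upper bound of Theorem 2.

### 4.2 Power laws

Let $L_j=Lj^{-a}$ with $a>0$. For $\lambda'>0$ and $r=(L/\lambda')^{1/a}$,

$$\frac{\Lambda_t(\lambda')}t\le\frac rt\int_0^{t/r}\ln(1+u^{-a})\,du .$$

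The right side tends to zero as $t/r\to\infty$. Hence $m(\lambda')\le C_a(1+r)$. Here and below, $C_a$ and $c_a$ may change from line to line.

Take $\lambda=200L_j$. Then $m(2^i\lambda)\le C_a(1+j2^{-i/a})$ and $J\le1+a\log_2j$. It follows that, for any $T$ and $b$,

$$\bar N\le C_a\,jT,\qquad f(\hat x)-f^*\le\frac{4800\,LR^2}{j^a\,bT}+(2b-1)\delta.\tag{4.2}$$

This also holds for $a=0$, where $J=0$ and $m(\lambda)\le200$. With the choice (4.1), we obtain $N^*\le C_a\mathcal N$.

Writing $\kappa=\kappa_1$, we have $\mathcal N=\min_j\{j+j^{1-a/2}\sqrt\kappa+j^{1-a}\kappa/\theta\}$. Up to constants depending on $a$,

$$\mathcal N\asymp\begin{cases}1+\sqrt\kappa+\kappa/\theta,&0\le a\le1,\\1+\sqrt\kappa+\kappa^{1/a}\,\theta^{\,1-2/a},&1<a<2,\\1+\kappa^{1/a},&a\ge2.\end{cases}\tag{4.3}$$

Indeed, for $a\le1$ all three terms are nondecreasing in $j$. For $1<a<2$ the second increases and the third decreases. They meet at $j_0=(\kappa/\theta^2)^{1/a}$, with common value $\kappa^{1/a}\theta^{1-2/a}\ge j_0$, and we take $j=\max\{1,\lceil j_0\rceil\}$. For $a\ge2$ one of the first two terms is always at least $\kappa^{1/a}$, and $j=\lceil\kappa^{1/a}\rceil$ attains the stated order.

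## 5 Lower complexity bound

The classical hard function is a maximum of shifted coordinates [14], and smoothing it gives lower bounds for smooth classes [15]. We need a smoothing that controls every eigenvalue at every point. We also need to divide its effect between the spacing of the pieces and the error of the oracle.

### 5.1 From chains to lower bounds

**Definition 3** Let $\Gamma>0$ and $D\ge0$. A *$(\Gamma,D)$-chain* on $\mathbb R^K$ is a convex $C^2$ function $\phi\ge0$ with two properties.

1. It vanishes at a point of norm at most $4K^{3/2}\Gamma$.
2. For each $t=1,\dots,K$, there is a convex function $\phi^t\le\phi$, depending only on $x_1,\dots,x_t$, such that
$$|x_j|\le\Gamma\ \text{ for all }j\ge t\quad\Longrightarrow\quad3\Gamma(K-t)-D\le\phi(x)\le\phi^t(x)+D .$$

The next lemma uses the standard random rotation argument (see [16]). One additional hidden direction accounts for accuracies close to $\delta$.

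**Lemma 3** Let $K=2N+2$. Suppose that a $(\Gamma,D)$-chain on $\mathbb R^K$ satisfies

$$D\le\frac{K\Gamma}{6\theta},\tag{5.1}$$

$$192K^2\Gamma\,\mu_j(\nabla^2\phi(x))\le\kappa_{j+1}\quad\text{for all }x\text{ and }j\le K.\tag{5.2}$$

Then $N^*>N$.

*Proof.* Let $Q$ be the ball of radius $R$ around $x_0=0$. Let $\xi_0,\dots,\xi_K\in E$ be orthonormal. Put

$$A=\frac{3\eta}{K\Gamma},\qquad B=\frac{8K^{3/2}\Gamma}R,\qquad\delta_0=\frac\eta\theta,\qquad\delta_1=\delta-\delta_0 .$$

Then $\delta_0\le\min\{\eta,\delta\}$, and $AD\le\delta_0/2$ by (5.1). Define

$$x(y)=\big(B\langle\xi_j,y\rangle\big)_{j=1}^K,\qquad\chi(y)=\delta_1\Big(1-\frac{2\langle\xi_0,y\rangle}R\Big)^2,\qquad f(y)=A\phi(x(y))+\chi(y).$$

The two summands act on orthogonal subspaces, and each vanishes at a point of norm at most $R/2$. So $f^*=0$. The only possibly nonzero eigenvalue of $\nabla^2\chi$ is $8\delta_1/R^2\le L_1$. Since $AB^2=192K^2\Gamma\eta/R^2$, the $j$-th Hessian eigenvalue of the first summand is at most $L_{j+1}$. Hence $f\in F_{\mathbf L}$.

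We now define the oracle at $y$. Let $t\le K$ be the least index such that $|x_j(y)|\le\Gamma$ for all $j\ge t$. If $t$ exists and $|\chi(y)-\delta_1|\le\delta_0/2$, return a tangent plane of $A\phi^t(x(\cdot))$ at $y$, with the subgradient of $\phi^t$ chosen by a fixed rule from $x_1(y),\dots,x_t(y)$. This is a minorant of $f$, and its error at $y$ is at most $AD+\delta_1+\delta_0/2\le\delta$. In all other cases, return the exact tangent plane of $f$.

Choose $\tau\in(0,\Gamma/B]$ such that $|\langle\xi_0,y\rangle|\le\tau$ implies $|\chi(y)-\delta_1|\le\delta_0/2$. Draw the orthonormal family uniformly at random. Consider a method with queries $y_1,\dots,y_N$ and output $y_{N+1}$.

In an auxiliary run, answer the $k$-th query by the tangent plane of $A\phi^t(x(\cdot))$, where $t\le k$ is the least index with $|x_j(y_k)|\le\Gamma$ for $t\le j<k$. In this run, $y_k$ depends only on $\xi_1,\dots,\xi_{k-1}$ and on the random seed of the method. Given these, each of $\xi_0,\xi_k,\dots,\xi_K$ is uniform on the unit sphere of a subspace of dimension at least $\dim E-K$. By Chebyshev's inequality,

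$$\Pr\big(|\langle\xi_j,y_k\rangle|>\tau\big)\le\frac{R^2}{\tau^2(\dim E-K)}\qquad(j=0\text{ or }j\ge k).$$

If $\dim E$ is large, then with probability above $1/2$ none of these events occurs for any $k\le N+1$. In that case the auxiliary run coincides with the true run, by induction on $k$. Since $N+1=K/2$, its output satisfies

$$f(y_{N+1})\ge A\big(\tfrac32K\Gamma-D\big)+\delta_1-\tfrac12\delta_0\ge\tfrac92\eta+\delta-2\delta_0>\epsilon .$$

Thus the method fails with probability above $1/2$ for some fixed family. □

### 5.2 Construction of chains

Write $\bar h=h+1/K$.

**Lemma 4** Let $\Omega$ be continuous and positive on $[0,1]$, let $h_0\in(0,1]$, and let

$$\Gamma\ge2\int_0^{h_0}\frac{\bar h\,dh}{\Omega(h)},\qquad D=2\int_{h_0}^1\frac{dh}{\Omega(h)} .$$

There is a $(\Gamma,D)$-chain $\phi$ on $\mathbb R^K$ with the following property. Whenever $c>0$ and $r\ge1$ satisfy $\Omega(h)\le c\,\bar h^{\,r}$ on $[0,1]$, we have

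$$\mu_j(\nabla^2\phi(x))\le2c\,(r+1)^rj^{-r}\quad\text{for all }x\text{ and }j\le K.\tag{5.3}$$

*Proof.* **A function of one variable.** Let $\omega(h)=\Omega(h)\min\{1,\sqrt{h(1-h)/\nu}\}$. By dominated convergence, we can choose $\nu>0$ so small that replacing $\Omega$ by $\omega$ at most doubles the two integrals above.

Put $s(h)=\int_0^hdu/\omega(u)$. Let $\zeta'$ be the inverse of $s(\cdot)$, extended by $0$ on the left and by $1$ on the right. Let $\zeta$ be its primitive with $\zeta(0)=0$. Since $\omega(0)=\omega(1)=0$, the function $\zeta$ is $C^2$. It is convex and nonnegative, with $0\le\zeta'\le1$ and $\zeta''=\omega(\zeta')$.

Set $s_0=s(h_0)$ and $s_1=\int_0^1(1-h)\,dh/\omega(h)$. Then

$$s_0\le K\Gamma,\qquad\zeta(s_0)=\int_0^{h_0}\frac{h\,dh}{\omega(h)}\le\Gamma,\qquad s_1\le s_0+D .$$

The function $\zeta(s)-s+s_1$ is nonincreasing and vanishes for large $s$. At $s_0$ it equals $\int_{h_0}^1(1-h)\,dh/\omega(h)\le D$. Therefore

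$$\zeta(s)\ge s-s_1\ \text{ for all }s,\qquad\zeta(s)\le s-s_1+D\ \text{ for }s\ge s_0.\tag{5.4}$$

**The chain.** Define

$$u_j=x_j+3\Gamma(K-j)+s_0+\Gamma,\qquad\phi_{K+1}=0,\qquad\phi_j=\phi_{j+1}+\zeta(u_j-\phi_{j+1}),$$

and let $\phi=\phi_1$. The map $(u,z)\mapsto z+\zeta(u-z)$ is convex. It is also nondecreasing and 1-Lipschitz in each argument. Hence every $\phi_j$ is convex and $C^2$, and $\phi_1\ge\dots\ge\phi_{K+1}=0$.

If all $u_j$ are zero, then $\phi=0$ and $|x_j|\le4K\Gamma$. This is property 1.

Define $\phi^t$ by the same recursion, started from $u_t-s_1$ in place of $\phi_t$. It is convex and depends only on $x_1,\dots,x_t$. By (5.4), $\phi_t\ge u_t-s_1$, so $\phi^t\le\phi$.

Suppose that $|x_j|\le\Gamma$ for $j\ge t$. Since $\zeta(s_0+2\Gamma)\le3\Gamma$, backward induction gives $\phi_{j+1}\le3\Gamma(K-j)$ for $j\ge t$. Thus $u_t-\phi_{t+1}\ge s_0$. By (5.4), $\phi_t\le u_t-s_1+D$, and so $\phi\le\phi^t+D$. Finally,

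$$\phi\ge\phi_t\ge u_t-s_1\ge3\Gamma(K-t)-D .$$

This is property 2.

**The spectrum.** Let $\mathbf e_j$ be the coordinate vectors. For $j=1,\dots,K$, put

$$h_j=\zeta'(u_j-\phi_{j+1}),\qquad d_j=\mathbf e_j-\nabla\phi_{j+1},$$

and let $P_1=1$, $P_{j+1}=(1-h_j)P_j$. Differentiating the recursion gives

$$\nabla\phi_j=h_j\mathbf e_j+(1-h_j)\nabla\phi_{j+1},\qquad\nabla^2\phi_j=\omega(h_j)\,d_jd_j^T+(1-h_j)\nabla^2\phi_{j+1}.$$

The vector $\nabla\phi_{j+1}$ has norm at most one and is orthogonal to $\mathbf e_j$, so $\|d_j\|^2\le2$. Moreover $\nabla^2\phi=WW^T$, where $W$ has columns $\sqrt{P_j\omega(h_j)}\,d_j$.

The matrix $W^TW$ has the same eigenvalues $\mu_j$ as $\nabla^2\phi$. Its diagonal is the image of these eigenvalues under a doubly stochastic matrix. By concavity of the power $1/r$,

$$\sum_j\mu_j^{1/r}\le\sum_j\big(2P_j\,\omega(h_j)\big)^{1/r}\le(2c)^{1/r}\sum_jP_j^{1/r}\Big(h_j+\frac1K\Big).$$

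The inequality $(1-h)^{1/r}\le1-h/r$ gives $P_j^{1/r}h_j\le r\,(P_j^{1/r}-P_{j+1}^{1/r})$. Hence the last sum is at most $r+1$. Since $j\mu_j^{1/r}\le\sum_i\mu_i^{1/r}$, we obtain (5.3). □

### 5.3 Proof of the lower bounds in Theorem 2

Let $K=2N^*+2$. By Lemma 3, every chain that satisfies (5.1) must violate (5.2).

In the first two cases below, we take

$$h_0=\min\{1,\ 6\theta/K\}\ge1/K .$$

For the chains of Lemma 4, condition (5.1) then follows from $h_0D\le\Gamma$. Indeed, either $h_0=6\theta/K$, or $h_0=1$ and $D=0$.

**1. Arbitrary spectrum.** Take $\Omega(h)=\min\{\bar h^2/h_0,\ \bar h\}$ and $H=1+\ln(1+K)$. Then

$$\int_0^{h_0}\frac{\bar h\,dh}\Omega\le\int_0^{h_0}\Big(\frac{h_0}{\bar h}+1\Big)dh\le h_0H,\qquad\int_{h_0}^1\frac{dh}\Omega=\int_{h_0}^1\frac{dh}{\bar h}\le H .$$

So $\Gamma=2h_0H$ is admissible and $h_0D\le\Gamma$. Applying (5.3) with $r=2$ and with $r=1$ gives $\mu_j\le\min\{18/(h_0j^2),\ 4/j\}$. Since (5.2) fails, some $j\le K$ satisfies

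$$\kappa_{j+1}\le CH\min\Big\{\frac{K^2}{j^2},\ \frac{K\theta}j\Big\}.$$

Using the index $j+1$ in the definition of $\mathcal N$, we get $\mathcal N=O(KH)$. If $K\ge\mathcal N$, there is nothing to prove. Otherwise $K\le1+\sqrt{\kappa_1}+\kappa_1$, so $H=O(\ln(2+\kappa_1))$. This proves the general lower bound.

**2. Power law with $1<a<2$.** Take $\Omega(h)=\bar h^a$. The two integrals in Lemma 4 are at most $(2h_0)^{2-a}/(2-a)$ and $h_0^{1-a}/(a-1)$. So we can take $\Gamma=C_ah_0^{2-a}$ with $h_0D\le\Gamma$. By (5.3) with $r=a$, the failure of (5.2) gives

$$\kappa\le C_aK^2h_0^{2-a}\le C_a\min\{K^2,\ K^a\theta^{2-a}\}.$$

By (4.3), $K\ge c_a\mathcal N$.

**3. Power law with $a>2$.** Take $\Omega(h)=\bar h^a$ and $h_0=1$. Then $D=0$, and $\Gamma=C_aK^{a-2}$ is admissible. The failure of (5.2) gives $\kappa\le C_aK^a$, so $K\ge c_a\mathcal N$.

**4. Power law with $a<1$.** The class shrinks as $a$ grows. Case 2 with exponent $3/2$ therefore gives $K\ge c\sqrt\kappa$. It remains to prove $K\ge c_a\kappa/\theta$. For this we may assume $a>0$ and $\theta<\infty$.

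Put $\Gamma=6\theta/K$ and $r=(2-a)/(1-a)>2$. Let $u_0=0$ and $u_j=x_j+3\Gamma(K-j)+\Gamma$ for $j\ge1$. Define

$$\phi(x)=1-\frac1r+\min_{\tau\in\mathbb R}\Big\{\tau+\frac1r\sum_{j=0}^K(u_j-\tau)_+^r\Big\}.$$

This function is convex. Keeping only the largest term of the sum gives $\phi\ge\max_ju_j\ge0$, and taking $\tau=\max_ju_j$ gives $\phi\le\max_ju_j+1$. It vanishes when $u_1=\dots=u_K=-1$, and there $|x_j|\le4K\Gamma$.

At the optimal $\tau$, the numbers $p_j=(u_j-\tau)_+^{r-1}$ sum to one. By the implicit function theorem, $\phi$ is $C^2$ and $\nabla^2\phi\preceq(r-1)\operatorname{diag}(p_1^a,\dots,p_K^a)$. The $j$-th largest of the $p_i$ is at most $1/j$, so $\mu_j(\nabla^2\phi)\le(r-1)j^{-a}$.

Take $\phi^t=\max_{j\le t}u_j$. If $|x_j|\le\Gamma$ for $j\ge t$, then $u_t\ge3\Gamma(K-t)$ and $u_t\ge u_j$ for $j>t$. Thus $\phi$ is a $(\Gamma,1)$-chain, and (5.1) holds with equality. The failure of (5.2) gives $\kappa\le C_aK\theta$.

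Together with Section 4, this proves Theorem 2. □

## 6 Intermediate convergence rates

### 6.1 Proof of Theorem 1

*Sufficiency.* Let $n=\lfloor N/C_a\rfloor\ge1$, with the constant of (4.2). Any choice with $jT\le n$ uses at most $N$ calls. By (4.2), we have the following three options.

| $j$ | $T$ | $b$ | Guaranteed error |
|---|---|---|---|
| $1$ | $n$ | $n^q$ | $O(LR^2/n^{1+q}+n^q\delta)$ |
| $\lfloor n^{1-q}\rfloor$ | $\lfloor n^q\rfloor$ | $\lfloor n^q\rfloor$ | $O(LR^2/n^{2q+a(1-q)}+n^q\delta)$ |
| $n$ | $1$ | $1$ | $4800\,LR^2/n^a+\delta$ |

None of these choices depends on $\delta$. They give the three terms of (1.4), and the last one gives (1.5).

*Necessity.* Suppose that $(p,q)$ is attained with a constant $C\ge1$. For large $N$, take

$$\delta=LR^2N^{-p-q},\qquad\epsilon=2CLR^2N^{-p}.$$

Then $N^*\le N$, $\theta=2CN^q$ and $\kappa\asymp N^p$. Theorem 2 gives $\mathcal N=O(N\ln N)$. We compare exponents in (4.3).

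- For $a\le1$, the term $\kappa/\theta$ gives $p\le1+q$.
- For $1<a<2$, the term $\kappa^{1/a}\theta^{1-2/a}$ gives $p\le2q+a(1-q)$.
- For $a\ge2$, the term $\kappa^{1/a}$ gives $p\le a$.

In each case (1.4) holds. □

### 6.2 Improvement compared with existing methods

The guarantee of the IGM is the same for all values of $a$ and corresponds to the first row below.

| Decay exponent | Largest $p$ with $q=0$ | Least $q$ with $p=2$ | Calls sufficient for $\epsilon=4\delta$ |
|---|---|---|---|
| $a\le1$ | $1$ | $1$ | $O(LR^2/\epsilon)$ |
| $1<a<2$ | $a$ | $1$ | $O\big((LR^2/\epsilon)^{1/a}\big)$ |
| $a\ge2$ | $a$ | $0$ | $O\big((LR^2/\epsilon)^{1/a}\big)$ |

For $a<1$, the complexity of the IGM remains optimal up to a constant, although the class is smaller than the one it was designed for. For $1<a<2$, the optimal trade-off joins the FGM to a cutting-plane method, and every point of it with $q<1$ improves on (1.3). For $a\ge2$, the best exponent available with an exact oracle is attained with no accumulation at all.

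**Remark 2** The coefficient of $\delta$ in (1.5) cannot be reduced. For a power law and a fixed $\delta>0$, Theorem 2 and (4.3) give $N^*\to\infty$ as $\epsilon\downarrow\delta$. No finite number of calls guarantees the accuracy $\delta$ in all dimensions.

**Remark 3** Theorem 1 is exact for every $a\ge0$. In Theorem 2, a logarithmic gap remains at the two transition exponents $a=1,2$ and for general sequences $\mathbf L$. We do not know the exact order in these cases.

## References

[1] O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, **146**, 37–75 (2014).

[2] O. Devolder, F. Glineur and Yu. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. *CORE Discussion Paper* 2013/17 (2013).

[3] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, **48**, 499–523 (1986).

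[4] Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218 (2023).

[5] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680 (2026).

[6] M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026).

[7] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448 (2026).

[8] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, **30**, 307–358 (2007).

[9] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, **34**, 335–343 (1973).

[10] O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, **2**, 649–664 (1992).

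[11] J.-F. Aujol and Ch. Dossal. Stability of over-relaxations for the forward-backward algorithm, application to FISTA. *SIAM Journal on Optimization*, **25**, 2408–2433 (2015).

[12] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2020).

[13] S. Osher, H. Heaton and S. Wu Fung. A Hamilton–Jacobi-based proximal operator. *Proceedings of the National Academy of Sciences*, **120** (2023).

[14] A. Nemirovskii and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).

[15] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, **31**, 1–14 (2015).

[16] B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594 (2017).
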